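# Markov Blankets Do Not Suffice: Bayesian Networks of Bounded Degree Are Hard to Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that fully observed Bayesian networks of bounded degree cannot be learned in polynomial time, even after perfect feature selection. We prove this under the standard assumption that short lattice vectors are hard to approximate within polynomial factors in the worst case. In our networks, every variable is binary and has at most two parents and a Markov blanket of at most three variables. The distribution can be taken strictly positive and faithful. The learner is told all Markov blankets and may return any efficient sampler, whether or not it is a graphical model. It still cannot reach total variation distance $1-1/\mathrm{poly}(d)$ on $d$ variables, although $O(d)$ samples give any constant accuracy when computation is free. Both degree bounds are optimal. The proof stores a lattice trapdoor in the choice of which links of the moral graph are spouse links. We extend the result to approximate structure learning and to nonlinear models with additive Gaussian noise.

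**Keywords:** causal structure learning, Markov blanket, spouse links, distribution learning, lattice problems

## 1. Introduction

This paper is concerned with how much of structure learning remains to be done once feature selection has been solved. Under Faithfulness, the strongly relevant features of a variable form its Markov blanket, and the blankets together form the moral graph. Margaritis and Thrun (1999) and Pellet and Elisseeff (2008) recover the causal graph from there, up to equivalence, by deciding which links are arcs and which only join two parents of a common child. Pellet and Elisseeff call this step *resolving the Markov blankets*. When the blankets are bounded, it takes polynomially many conditional-independence tests. Later work has sharpened such counts (Mokhtarian et al., 2021; Franquesa Monés et al., 2026).

These guarantees assume that the tests are answered correctly, which no sample size ensures uniformly (Robins et al., 2003). One may nevertheless hope that a link too ambiguous to be tested can be decided either way at little cost. The natural finite-sample goal is then a model whose distribution is close to that of the data. For bounded in-degree, this goal is statistically achievable with no assumption on the probability tables (Dasgupta, 1997; Canonne et al., 2017). The question is whether it is achievable in polynomial time.

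For trees it is (Chow and Liu, 1968; Bhattacharyya et al., 2021). Abbeel et al. (2006) give a polynomial-time method for networks of bounded degree whose conditional probabilities are bounded away from zero. Its output is an unnormalized factor graph, which comes with no efficient sampler.

The known negative results leave the question open. Maximizing a score is NP-hard (Chickering, 1996; Dasgupta, 1999), even inside a given graph of bounded degree (Ordyniak and Szeider, 2013; see also Ganian and Korchemna, 2021). So is finding an exact representation with few parameters (Chickering et al., 2004), even when one is promised to exist (Bhattacharyya et al., 2025). All these results restrict the form of the output. The lower bounds of Kearns et al. (1994) allow general outputs, but concern circuits whose internal values are hidden. Sparse noisy parities suggest a cost of $d^{\Omega(k)}$ for interactions of order $k$ (Klivans and Meka, 2017). That cost is polynomial for fixed $k$, and it disappears when the blankets are given.

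Our contribution is a negative answer that does not restrict the form of the sampler (Theorem 14). A polynomial-time learner for networks with two parents per variable and blankets of size three, even one that is given the blankets, would approximate short vectors in every lattice. To our knowledge, this is the first superpolynomial lower bound against arbitrary samplers for fully observed networks of constant in-degree.

The obstacle is that such a network seems to have no place for a secret. Every intermediate value appears in the sample, and every local conditional distribution can be estimated. We put the secret in the order of computation. Many quantities are computed in several ways that agree in the finished sample, and the secret is which of these ways was the cause. The cryptographic ingredients are borrowed: gadget trapdoors from Micciancio and Peikert (2012), the punctured tag from Agrawal et al. (2010), and uniform masks from Lyubashevsky (2009). Dwork et al. (2009) used signatures to obstruct the generation of synthetic data. What is new here is a way to use a trapdoor while displaying the entire computation.

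Section 2 gives the definitions and the cases that are easy. Section 3 shows how spouse links can hide information, and Section 4 builds the hard networks. Section 5 draws consequences, Section 6 concludes, and Appendix A contains the proofs.

### 1.1 Notation

We write $d$ for the number of variables and $n$ for the number of samples. Graphs are set in calligraphic capitals and matrices in boldface capitals. Ranges such as $[-N,N]$ and $[0,H)$ contain only integers. Elements of $\mathbb Z_q$ are represented in $[0,q)$. TV is the total variation distance and KL the Kullback–Leibler divergence in nats.

## 2. Background

We first state the learning task, and then the lattice problem to which we relate it.

### 2.1 Learning from Markov Blankets

A Bayesian network is a directed acyclic graph (DAG) $\mathcal G$ together with a distribution $P(x)=\prod_i P(x_i\mid x_{\mathrm{pa}(i)})$. It is *faithful* if the only conditional independences of $P$ are those implied by $\mathcal G$.

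**Definition 1 (Moral graph)** *The* Markov blanket *of a node consists of its parents, its children and the other parents of its children. The* moral graph *$\mathcal M$ links each node to its blanket. A link of $\mathcal M$ that is not an arc of $\mathcal G$ is a* spouse link.

We use two classes of networks on $d$ binary variables. In both, each node has at most two parents and a blanket of size at most three.

- In $\mathcal F_d$, the distribution is strictly positive and faithful. Here $\mathcal M$ is exactly the result of perfect feature selection (Pellet and Elisseeff, 2008, Property 7).
- In $\mathcal C_d$, each root is a fair coin, and each other node is a copy of its parent or the NAND or XOR of its two parents.

**Definition 2 (Generator)** *A* generator *is a Boolean circuit with $d$ outputs whose inputs are independent fair coins. We identify it with its output distribution.*

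This notion is due to Kearns et al. (1994). Up to negligible rounding, it covers every model that can be sampled efficiently, including networks with extra arcs, networks with latent variables and autoregressive models.

**Definition 3 (Weak learner)** *A* weak learner with budget $n$ *for a class of networks is a randomized algorithm that runs for at most $n$ steps and has the following property. For every network in the class, given its moral graph and $n$ independent samples from its distribution $P$, it returns with probability at least $1/n$ a generator $Q$ such that*
$$\mathrm{TV}(P,Q)\le 1-1/n.$$

Any polynomial-time learner in the usual sense is a weak learner with a budget polynomial in $d$. The next proposition collects standard facts about what can be done.

**Proposition 4** *Let the moral graph of a binary network with blankets of size at most three be given. Then $O(d/\varepsilon^2)$ samples suffice to find, with probability $0.9$, a network within total variation distance $\varepsilon$. This takes polynomial time if a topological order is also given, or if every node has at most one parent, or if every blanket has size at most two. (Proof in Appendix A.)*

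### 2.2 Short Lattice Vectors

The *shortest independent vectors problem* (SIVP) asks, given a basis of a lattice of dimension $\lambda$, for $\lambda$ linearly independent lattice vectors whose largest length is as small as possible. Our assumption is that no randomized polynomial-time algorithm approximates SIVP within a polynomial factor on all lattices. We use it through an average-case problem.

**Definition 5 (Short integer solution)** *In $\mathrm{SIS}(\lambda,m,q,\beta)$, one is given a uniformly random matrix in $\mathbb Z_q^{\lambda\times m}$ and must find a nonzero integer vector of Euclidean norm at most $\beta$ in its kernel modulo $q$.*

The following form of the reductions of Ajtai (1996) and Micciancio and Regev (2007) is due to Gentry et al. (2008).

**Theorem 6** *Let $m$, $\beta$ and the prime $q$ be polynomially bounded in $\lambda$, with $q\ge\beta\cdot\omega(\sqrt{\lambda\log\lambda})$. If a polynomial-time algorithm solves $\mathrm{SIS}(\lambda,m,q,\beta)$ with inverse-polynomial probability, then SIVP can be approximated within a factor $\beta\cdot\tilde O(\sqrt\lambda)$ on all lattices in randomized polynomial time.*

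From now on, $q$ is an odd prime and
$$\kappa=\lceil\log_2q\rceil,\qquad \ell=\lambda\kappa,\qquad m=3\ell,\qquad N=4m+1.$$
For $v\in\mathbb Z_q^\lambda$, let $\mathrm{bits}(v)\in\{0,1\}^\ell$ list the binary digits of its entries. Let $\mathbf\Gamma$ be the $\lambda\times\ell$ matrix of powers of two and zeros for which $\mathbf\Gamma\,\mathrm{bits}(v)=v$. A *trapdoor* for $\mathbf A\in\mathbb Z_q^{\lambda\times m}$ is a matrix $\mathbf W\in\{0,1\}^{m\times\ell}$ with $\mathbf{AW}\equiv\mathbf\Gamma \pmod q$.

We also need the leftover hash lemma (Håstad et al., 1999), applied column by column.

**Lemma 7** *Let $\bar{\mathbf A}\in\mathbb Z_q^{\lambda\times2\ell}$ and $\bar{\mathbf R}\in\{0,1\}^{2\ell\times\ell}$ be independent and uniform. Then $(\bar{\mathbf A},\bar{\mathbf A}\bar{\mathbf R}\bmod q)$ is within total variation distance $\ell\,2^{-\ell/2}$ of uniform.*

## 3. Hiding a Computation in the Spouse Links

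We describe a family of networks that share one moral graph. We then show how they can also share, almost exactly, one distribution.

### 3.1 Switching Circuits

**Definition 8 (Switching circuit)** *A* switching circuit *is a finite set of binary* ports*, each with a possibly empty list of* candidates*. A candidate is a nonempty single-output circuit of two-input NAND gates whose inputs are ports. Distinct candidates share no gates. The* size *is the total number of ports and gates.*

*A* wiring *either declares a port* free *or selects one of its candidates, for each port. It is* acyclic *if the ports can be ordered so that each selected candidate reads only earlier ports.*

An acyclic wiring defines a distribution on the ports. Free ports are independent fair coins, and every other port takes the value of its selected candidate.

**Lemma 9** *From a switching circuit one can compute in polynomial time a graph $\mathcal M$ of maximum degree three, whose number $d$ of nodes is linear in the size, and a circuit $\Psi$ mapping port values to node values, such that:*

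*(i) each port value appears as the value of a designated node;*

*(ii) for every acyclic wiring, the image of the port distribution under $\Psi$ is the distribution of a network in $\mathcal C_d$ with moral graph $\mathcal M$.*

*(Proof in Appendix A.)*

Neither $\mathcal M$ nor $\Psi$ depends on the wiring. The idea is to give each candidate and its port a common child, so that they are always linked in the moral graph. The link is an arc if the candidate is selected, and a spouse link otherwise.

### 3.2 Using a Secret without Displaying It

An example shows the mechanism. Let $s\in\{0,1\}^3$ be a secret solution of the public equation $s_1+s_2+s_3=1$. We want to draw large random integers $\rho_j$, form $S=\rho_1+\rho_2+\rho_3$, compute a bit $e$ from $S$, and output $\zeta_j=\rho_j+s_je$. If $\rho_j$ were displayed next to $\zeta_j$, their difference would reveal $s_j$.

Instead, we display both numbers that could have been $\rho_j$:
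$$U_{j,0}=\zeta_j,\qquad U_{j,1}=\zeta_j-e.$$
One of them is drawn first, and the other is filled in once $e$ is known. We give $S$ three candidates, one for each solution of the equation:
$$U_{1,1}+U_{2,0}+U_{3,0},\qquad U_{1,0}+U_{2,1}+U_{3,0},\qquad U_{1,0}+U_{2,0}+U_{3,1}.$$
In the finished sample, all three equal $\zeta_1+\zeta_2+\zeta_3-e$. Only the one that corresponds to $s$ was available before $e$.

This requires equations whose solutions can be listed. The equations defining a trapdoor can be put in that form.

**Lemma 10** *Given $\mathbf A\in\mathbb Z_q^{\lambda\times m}$ and $g\in\mathbb Z_q^\lambda$, one can compute in time polynomial in $\lambda$ and $\kappa$ an integer matrix $\mathbf L$ and an integer system $\mathbf Cx=b$, with at most three unknowns per equation, that have the following properties. Call the first $m$ entries of $x$ its* main part.

*(i) For every integer vector $x$ with main part $w$, we have $\mathbf{LC}x\equiv\mathbf Aw\pmod q$.*

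*(ii) Every $w\in\{0,1\}^m$ with $\mathbf Aw\equiv g \pmod q$ is the main part of a solution with all entries in $[-N,N]$.*

*(Proof in Appendix A.)*

The displayed values must also have a distribution that does not reveal the secret. Let $F:\mathbb Z^D\to\mathbb Z_q^\lambda$ be additive. A *shift* for $F$ is a map $\sigma:\mathbb Z_q^\lambda\to[-N,N]^D$ with $F(\sigma(v))=v$ for all $v$. Given a target $u\in\mathbb Z_q^\lambda$, a shift lets us sample solutions of $F(\xi)=u$:
$$\rho\text{ uniform in }[0,H)^D,\qquad v=u-F(\rho),\qquad \xi=\rho+\sigma(v). \tag{1}$$
Call a pair $(\xi,v)$ *interior* if $F(\xi)=u$ and $\xi\in[N,H-N)^D$. This notion does not involve $\sigma$.

**Lemma 11** *For every shift, (1) gives each interior pair probability exactly $H^{-D}$. The interior pairs have total probability at least $1-4ND/H$. (Proof in Appendix A.)*

## 4. Networks That Are Hard to Learn

Each sample of our networks contains a random tag and a short solution of a linear system that depends on the tag. Any good generator must therefore solve the system for tags that the learner has not seen.

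### 4.1 The Construction

Let $n\le2^{\lambda/20}$ be a power of two, which will be the budget of the learner. Put $H=n^{10}$, and let $q$ be a prime between $\lambda n^{12}$ and $2\lambda n^{12}$. For large $\lambda$, we have $\kappa\le\lambda$. A *key* is a triple
$$\mathbf A\in\mathbb Z_q^{\lambda\times m},\qquad\mathbf B\in\mathbb Z_q^{\lambda\times\ell},\qquad u\in\mathbb Z_q^\lambda.$$

Apply Lemma 10 to $\mathbf A$ and each of the $\ell$ columns of $\mathbf\Gamma$, using disjoint blocks of unknowns. Write $\mathbf Cx=b$ for the union of these systems and $J$ for its set of unknowns. Let $h(j)$ and $h(E)$ be the blocks of an unknown $j$ and of an equation $E$. Let $\pi(x)\in\mathbb Z^m$ be the sum of the $\ell$ main parts of $x$. Placing the $\ell$ matrices $\mathbf L$ side by side gives a matrix, again called $\mathbf L$, with
$$\mathbf{LC}x\equiv\mathbf A\pi(x)\pmod q\qquad\text{for all }x\in\mathbb Z^J. \tag{2}$$
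For a *tag* $\tau\in[0,n^3)$, define on $\mathbb Z^J\times\mathbb Z^\ell=\mathbb Z^D$ the additive map
$$F_\tau(\zeta,y)=\mathbf A\pi(\zeta)+(\mathbf B+\tau\mathbf\Gamma)y\bmod q.$$

Table 1 defines the switching circuit of the key. A *register* is a group of ports holding numbers in binary. A formula in the table stands for one candidate per bit of the register, reading only the registers named in the formula.

| Register | Values | Candidates |
|---|---|---|
| $\tau$ | $[0,n^3)$ | none |
| $y$ | $[0,H)^\ell$ | none |
| $U_{j,a}$, for $j\in J$ and $a\in[-N,N]$ | $[0,H)$ | $\zeta_j-a\,e_{h(j)}\bmod H$ |
| $S_E$, for each equation $E$ | $\kappa$ bits | $\sum_jC_{Ej}U_{j,a_j}\bmod q$, one for each solution $(a_j)$ of $E$ with entries in $[-N,N]$ |
| $e$ | $\{0,1\}^\ell$ | $\mathrm{bits}\big(u-\mathbf LS-(\mathbf B+\tau\mathbf\Gamma)y\bmod q\big)$ |
| $\zeta_j$, for $j\in J$ | $[0,H)$ | $U_{j,a}+a\,e_{h(j)}\bmod H$, one for each $a\in[-N,N]$ |

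Table 1: The switching circuit of a key. The sum for $S_E$ runs over the at most three unknowns of $E$.

Each register has at most $(2N+1)^3$ candidates, and all numbers have $O(\lambda)$ bits. Hence Lemma 9 gives a graph $\mathcal M$ with at most $\lambda^{c_0}$ nodes for large $\lambda$, where the integer $c_0$ is an absolute constant. In particular, *$c_0$ does not depend on $n$*. We add isolated fair coins until there are exactly $d=\lambda^{c_0}$ nodes, and leave them implicit from now on. Counting registers shows that $\ell,m,N,D\le d$.

Nothing so far uses a trapdoor. Now let $\mathbf W$ be a trapdoor for $\mathbf A$. By Lemma 10, its columns extend to a solution $s\in[-N,N]^J$ of $\mathbf Cs=b$. This solution determines the wiring in Algorithm 1. We write $P_{\mathbf W}$ for the distribution of the resulting network.

---
**Algorithm 1** The wiring determined by a trapdoor

1. Declare $\tau$, $y$ and all registers $U_{j,s_j}$ free.
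2. For each $S_E$, select the candidate with $a_j=s_j$.
3. For $e$, select its only candidate.
4. For each $\zeta_j$, select the candidate with $a=s_j$.
5. For each $U_{j,a}$ with $a\ne s_j$, select its only candidate.
---

Every step reads only registers set in earlier steps, so the wiring is acyclic.

### 4.2 What a Sample Reveals

For a tag $\tau$ and a pair $(\xi,v)$ that is interior for $F_\tau$, write $\xi=(\zeta,y)$ and set
$$e=\mathrm{bits}(v),\qquad U_{j,a}=\zeta_j-a\,e_{h(j)},\qquad S_E=(\mathbf C\zeta)_E-b_E\,e_{h(E)}\bmod q. \tag{3}$$
Let $\Phi(\tau,\xi,v)$ be the result of applying $\Psi$ to these port values. For other pairs, let it be the zero vector. The map $\Phi$ is computable in polynomial time from the key alone.

Call a vector of node values *valid* if its registers satisfy $F_\tau(\zeta,y)=u$. Put $\eta=4ND/H$.

**Lemma 12** *Let $\tau$ be a tag and $\sigma$ any shift for $F_\tau$. Draw $(\xi,v)$ by (1). Then $\Phi(\tau,\xi,v)$ is within total variation distance $\eta$ of $P_{\mathbf W}$ conditioned on the tag $\tau$. Moreover, a sample from $P_{\mathbf W}$ is valid with probability at least $1-\eta$. (Proof in Appendix A.)*

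We can thus imitate the network with a shift unrelated to $\mathbf W$. Suppose that $\mathbf B=\mathbf{AR}-\tau^*\mathbf\Gamma$ for some $\mathbf R\in\{0,1\}^{m\times\ell}$ and some tag $\tau^*$. For $\tau\ne\tau^*$, the difference $\tau-\tau^*$ is invertible modulo $q$. Define
$$\sigma^*_\tau(v)=\big(\iota(-\mathbf Rz),\,z\big),\qquad z=\mathrm{bits}\big((\tau-\tau^*)^{-1}v\big), \tag{4}$$
where $\iota$ places a vector in the main part of the first block and zeros elsewhere. The entries of (4) are at most $\ell\le N$ in absolute value, and modulo $q$,
$$F_\tau(\sigma^*_\tau(v))=-\mathbf{AR}z+\mathbf{AR}z+(\tau-\tau^*)\mathbf\Gamma z=v.$$
So (4) is a shift for every tag except $\tau^*$.

### 4.3 From a Learner to a Lattice Algorithm

Algorithm 2 trains a learner on imitated samples and waits for its generator to produce the missing tag.

---
**Algorithm 2** Solving SIS with a weak learner

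**Input:** a matrix $[\mathbf A\mid u]\in\mathbb Z_q^{\lambda\times(m+1)}$

1. Draw a tag $\tau^*$ and $\bar{\mathbf R}\in\{0,1\}^{2\ell\times\ell}$ uniformly. Append $\ell$ zero rows to $\bar{\mathbf R}$ to get $\mathbf R$.
2. Set $\mathbf B=\mathbf{AR}-\tau^*\mathbf\Gamma$, and build the graph $\mathcal M$ of the key $(\mathbf A,\mathbf B,u)$.
3. Draw $n$ independent uniform tags. Fail if one of them is $\tau^*$.
4. For each of these tags $\tau$, draw $(\xi,v)$ by (1) with the shift (4), and form the sample $\Phi(\tau,\xi,v)$.
5. Run the learner on $\mathcal M$ and these samples. Fail unless it returns a generator, and run the generator once.
6. If the result is valid and has tag $\tau^*$, return $(\pi(\zeta)+\mathbf Ry,\,-1)$. Otherwise fail.
---

**Theorem 13** *Let $\lambda$ be sufficiently large, let $d=\lambda^{c_0}$, and let $n$ be a power of two with $d\le n\le2^{\lambda/20}$. Given a weak learner for $\mathcal C_d$ with budget $n$, Algorithm 2 runs in time polynomial in $n$ and solves $\mathrm{SIS}(\lambda,m+1,q,n^{12})$ with probability at least $1/(4n^5)$. (Proof in Appendix A.)*

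Our main result follows.

**Theorem 14** *If $\mathcal F_d$ or $\mathcal C_d$ has a weak learner with budget polynomial in $d$, then SIVP can be approximated within a polynomial factor on all lattices in randomized polynomial time. (Proof in Appendix A.)*

By Proposition 4, neither the bound of two parents nor the blanket size of three can be lowered.

Theorem 13 also gives a quantitative bound under a stronger assumption. Fix $0<\gamma<1$ and take $n=2^{\lfloor\lambda^\gamma\rfloor}$. Suppose that the resulting SIS problem cannot be solved in time $2^{O(\lambda^\gamma)}$ with probability $2^{-O(\lambda^\gamma)}$. Then $\mathcal C_d$ has no weak learner with budget $2^{\lfloor d^{\gamma/c_0}\rfloor}$.

## 5. Consequences

In this section, we assume that SIVP is hard to approximate within every polynomial factor.

### 5.1 Approximate Structure Learning

For a DAG $\mathcal H$, let $P_{\mathcal H}(x)=\prod_iP(x_i\mid x_{\mathrm{pa}_{\mathcal H}(i)})$. Then $\mathrm{KL}(P\|P_{\mathcal H})$ is the expected log-likelihood lost by using $\mathcal H$ with its best parameters. The loss is zero for the true graph and at most $d\ln2$ for the graph with no arcs. No efficient method can guarantee much less than the latter, even if it may use more parents than the true graph does.

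**Corollary 15** *Fix $c,\varepsilon>0$. No polynomial-time algorithm, given the moral graph of an arbitrary network in $\mathcal F_d$ and samples from it, returns with probability at least $1/2$ a DAG $\mathcal H$ of in-degree at most $c\log d$ with $\mathrm{KL}(P\|P_{\mathcal H})\le d^{1-\varepsilon}$. (Proof in Appendix A.)*

### 5.2 Continuous Nonlinear Data

Pellet and Elisseeff (2008) close by asking for robust structure learning from continuous, nonlinear data. The obstruction persists there with noise of unit variance.

Let $\mathcal A_d$ be the class of real-valued networks with at most two parents per node, blankets of size at most three, and the following mechanisms. Each root is an equal mixture of $\mathcal N(0,1)$ and $\mathcal N(\ln d,1)$. Each other variable is
$$X_i=f_i(X_{\mathrm{pa}(i)})+\epsilon_i,$$
where the $\epsilon_i$ are independent standard Gaussians, $0\le f_i\le\ln d$, and $f_i$ is $2$-Lipschitz in each argument. Values are recorded with polynomially many binary digits, and distances refer to the recorded values.

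**Corollary 16** *The class $\mathcal A_d$ has no weak learner with budget polynomial in $d$. (Proof in Appendix A.)*

### 5.3 Discussion

Theorem 14 is consistent with the large-sample correctness of the collider set search of Pellet and Elisseeff (2008). Exact tests would resolve the blankets of any network in $\mathcal F_d$. With polynomially many samples, however, several decisions fit the data equally well at each ambiguous place. They cannot be made independently, because together they must form an acyclic wiring that generates the right distribution. Merely finding some DAG with the given moral graph does not help: morality can be decided in polynomial time at these degrees (Li et al., 2019).

The proof is unchanged if the learner also receives the key. It then knows every gate, and lacks only the status of the links between candidates and ports. By Lemmas 11 and 12, the distribution is close to uniform on a set that this learner can recognize efficiently. The hard task is generation, and we claim no lower bound for evaluating densities.

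The hard binary networks are deterministic or nearly so. Against budget $n$, the proof allows table entries as large as order $1/(dn^2)$ in place of zeros. It says nothing about learners whose running time may grow polynomially with the reciprocal of the smallest entry, as in Abbeel et al. (2006). The result is also asymptotic, and we have not tried to make $c_0$ small.

## 6. Conclusion

With exact independence tests, Markov blankets reduce structure learning to small local searches. We have shown that, under a standard lattice assumption, this reduction has no general polynomial-time counterpart for finite samples. This holds even when the goal is only to reproduce the distribution roughly, by any sampler. It occurs at the smallest possible degrees, and although a linear number of samples contains all the information needed. Once the blankets are known, the causal order can still be as hard to obtain as a cryptographic key.

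## Appendix A.

**Lemma 17** *Let $P$ be a distribution on $\{0,1\}^d$ and $\mathcal H$ a DAG of in-degree at most $k$. Fit the tables of $\mathcal H$ from $n$ samples, adding one to every count, and call the result $Q$. Then $\mathrm{KL}(P\|Q)-\mathrm{KL}(P\|P_{\mathcal H})$ is nonnegative and has expectation at most $d2^k/(n+1)$.*

**Proof** The difference is a sum over nodes and parent configurations. Each term is the probability $p$ of the configuration times the divergence between the true and the fitted conditional distribution.

A binomial variable $Z$ with parameters $(t,\theta)$ satisfies $\mathbb E[\theta/(Z+1)]\le1/(t+1)$. By this and Jensen's inequality, a configuration observed $t$ times has expected divergence at most $\ln\frac{t+2}{t+1}\le\frac1{t+1}$. The count $t$ is itself binomial with parameters $(n,p)$, so each term has expectation at most $1/(n+1)$. ■

**Proof of Proposition 4** Orienting $\mathcal M$ along a topological order of $\mathcal G$ gives a DAG $\mathcal H\supseteq\mathcal G$ of in-degree at most three, so $P_{\mathcal H}=P$. Lemma 17 and the inequalities of Markov and Pinsker settle the case where an order is given.

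If every node has at most one parent, $\mathcal M$ is a forest, and we direct each tree away from any root. If every blanket has size at most two, the components of $\mathcal M$ are paths and cycles. We list each component consecutively, and give each later node its predecessor and the first node as parents. In both cases $P_{\mathcal H}=P$, because separation in $\mathcal M$ implies conditional independence.

In general, fit each of the at most $2^{3d/2}$ acyclic orientations of $\mathcal M$. Given $K$ distributions and $O(\varepsilon^{-2}\log 2K)$ fresh samples, the minimum distance estimate selects with high constant probability one whose distance is at most three times the best plus $\varepsilon$ (Devroye and Lugosi, 2001, Chapter 6). Rescaling $\varepsilon$ completes the proof. ■

**Proof of Lemma 9** Call the ports and the gate outputs *signals*. We create disjoint triangles of two kinds.

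- For each gate, a triangle has two *input terminals*, belonging to the signals that the gate reads, and an *output terminal*, belonging to the gate's own signal.
- For each candidate, a triangle has an *outlet*, which is a terminal of the candidate's output signal, an *inlet*, which is a terminal of its port, and a *collider*.

For each signal, add a path with one node per terminal, and attach each terminal to its own path node. A signal with no terminals gets a single node. Each signal now has a tree, and the first node of its path is its designated node. This defines $\mathcal M$. Path nodes have degree at most three, terminals have degree three, and colliders have degree two.

The port values determine the values of all signals. Let $\Psi$ give every node of a tree the value of its signal, and every collider the XOR of its outlet and inlet.

Now fix an acyclic wiring. Root the tree of a gate at its output terminal, the tree of a free port at its designated node, and the tree of any other port at the inlet of its selected candidate. Direct each tree away from its root, with each non-root node copying its parent. The remaining nodes are as follows:

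- the root of a free port is a fair coin;
- an output terminal is the NAND of its two input terminals;
- a selected inlet copies its outlet;
- a collider is the XOR of its outlet and inlet.

To see that this graph is acyclic, list the ports in the order given by the wiring, each preceded by the gates of its selected candidate in their circuit order. Then list the remaining gates in circuit order, and finally the colliders. Every arc that leaves a tree points forward in this list.

The only nodes with two parents are output terminals and colliders. Marrying their parents completes exactly the triangles, so the moral graph is $\mathcal M$. Induction along the list shows that the ports have the distribution defined by the wiring and that the node values are given by $\Psi$. ■

**Proof of Lemma 10** We treat the $\lambda$ congruences separately, sharing only the main unknowns $w_1,\dots,w_m$. Consider one of them, $\sum_{i\le m}a_iw_i\equiv g_0$, with $a_i,g_0\in[0,q)$.

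For a binary solution, $\sum_{i\le m}a_iw_i-g_0=cq$ with $0\le c\le m$. Add unknowns $w_{m+1},\dots,w_{2m}$ with coefficients $a_i=-q$. Setting $c$ of them to one and the others to zero gives a binary solution of the integer equation
$$\sum_{i\le2m}a_iw_i=g_0. \tag{5}$$
Write $a_i=\sum_{k<\kappa}2^ka_{ik}$ and $g_0=\sum_{k<\kappa}2^kg_{0k}$ with digits in $\{-1,0,1\}$. Introduce unknowns $t_{k,i}$ for $0\le k<\kappa$ and $0\le i\le2m$, and read $t_{\kappa,2m}$ as zero. Our equations are
$$t_{k,0}-2t_{k+1,2m}=-g_{0k},\qquad t_{k,i}-t_{k,i-1}-a_{ik}w_i=0\quad(1\le i\le 2m), \tag{6}$$
together with $t_{0,2m}=0$.

Multiply the left-hand sides in (6) by $2^k$ and add them all. The sum telescopes to $t_{0,2m}-\sum_{i\le 2m}a_iw_i$. Subtracting it from the left-hand side of the last equation gives $\sum_{i\le2m}a_iw_i$, which is congruent to $\sum_{i\le m}a_iw_i$. This combination is the corresponding row of $\mathbf L$, and (i) follows.

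For (ii), take a binary solution of (5) and define the $t_{k,i}$ by (6). Put $\Delta_k=\sum_ia_{ik}w_i-g_{0k}$. Then $|\Delta_k|\le2m+1$, and $\sum_k2^k\Delta_k=0$ by (5). Hence
$$t_{k,2m}=\sum_{r\ge k}2^{r-k}\Delta_r=-\sum_{r<k}2^{r-k}\Delta_r.$$
This gives $t_{0,2m}=0$ and $|t_{k,2m}|\le2m+1$. Each $t_{k,i}$ differs from $t_{k,2m}$ by at most $2m$, so $|t_{k,i}|\le N$. ■

**Proof of Lemma 11** An interior pair $(\xi,v)$ can arise only from $\rho=\xi-\sigma(v)$. This vector lies in $[0,H)^D$ and satisfies $u-F(\rho)=v$, so it does produce the pair. The pair therefore has probability $H^{-D}$.

Every outcome of (1) satisfies $F(\xi)=u$. It is interior whenever $\rho\in[2N,H-2N)^D$, which fails with probability at most $4ND/H$. ■

**Proof of Lemma 12** Fix the tag, and define
$$\sigma_{\mathbf W}(v)=\big((s_je_{h(j)})_{j\in J},\,0\big),\qquad e=\mathrm{bits}(v).$$
The image of the first component under $\pi$ is $\mathbf We$. So $F_\tau(\sigma_{\mathbf W}(v))=\mathbf{AW}e=\mathbf\Gamma e=v$, and $\sigma_{\mathbf W}$ is a shift.

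Follow Algorithm 1, and write $r_j=U_{j,s_j}$. The vector $\rho=(r,y)$ is uniform in $[0,H)^D$. Step 2 sets $S=\mathbf Cr\bmod q$. By (2), step 3 sets $e=\mathrm{bits}(v)$ with $v=u-F_\tau(\rho)$. Put $\xi=\rho+\sigma_{\mathbf W}(v)$, so that $(\xi,v)$ is drawn by (1).

Suppose that this pair is interior. Then no reduction modulo $H$ takes effect in steps 4 and 5. Thus $(\zeta,y)=\xi$, and $U_{j,a}=\zeta_j-ae_{h(j)}$ for all $a$, including $a=s_j$. All unknowns of an equation $E$ lie in block $h(E)$, and $\mathbf Cs=b$, so
$$(\mathbf Cr)_E=(\mathbf C\zeta)_E-b_Ee_{h(E)}.$$
The ports therefore satisfy (3). The sample equals $\Phi(\tau,\xi,v)$ and is valid.

By Lemma 11, the shifts $\sigma_{\mathbf W}$ and $\sigma$ give the same probability to every interior pair, and these pairs have total probability at least $1-\eta$. Both claims follow. ■

**Proof of Theorem 13** The bound on the running time is immediate. Suppose that step 6 returns a vector. Since $\mathbf B+\tau^*\mathbf\Gamma=\mathbf{AR}$, validity means
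$$\mathbf A\big(\pi(\zeta)+\mathbf Ry\big)\equiv u\pmod q.$$
So the returned vector is in the kernel of $[\mathbf A\mid u]$, and it is nonzero because its last entry is $-1$. The registers $\zeta$ and $y$ can only hold values in $[0,H)$. The norm is thus at most $2\ell H\sqrt{m+1}\le n^{12}$.

To bound the probability of success, we compare four experiments. Each one draws a uniform tag $\tau^*$ and a uniform $u$, runs the learner on $\mathcal M$ and $n$ samples, and runs the generator once. It *succeeds* if the result is valid with tag $\tau^*$ and no training sample has that tag. Put $\delta=\ell2^{-\ell/2}$. From $12\lambda\log_2n\le\ell\le n$ and $N,D\le n$, we get $\delta\le n^{-7}$ and $\eta\le4n^{-8}$.

*Experiment 0.* Draw $\bar{\mathbf A}\in\mathbb Z_q^{\lambda\times2\ell}$, $\bar{\mathbf W}\in\{0,1\}^{2\ell\times\ell}$ and $\mathbf B$ uniformly, and set
$$\mathbf A=[\,\bar{\mathbf A}\mid\mathbf\Gamma-\bar{\mathbf A}\bar{\mathbf W}\,],\qquad\mathbf W=\begin{bmatrix}\bar{\mathbf W}\\\mathbf I\end{bmatrix}.$$
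Then $\mathbf W$ is a trapdoor, and we draw the samples from $P_{\mathbf W}$. By Lemma 9, this is a network in $\mathcal C_d$ with moral graph $\mathcal M$. With probability at least $1/n$, the learner returns $Q$ with $\mathrm{TV}(P_{\mathbf W},Q)\le1-1/n$.

Let $V$ be the set of valid vectors whose tag does not occur among the training samples. There are $n^3$ equally likely tags, so Lemma 12 gives $P_{\mathbf W}(V)\ge1-\eta-n^{-2}$, whatever the training samples are. For a generator as above,
$$Q(V)\ge\frac1n-\frac1{n^2}-\eta\ge\frac1{2n}.$$
In this experiment, $\tau^*$ is independent of everything else. The probability of success is therefore at least $\frac1n\cdot\frac1{2n}\cdot\frac1{n^3}$.

*Experiment 1.* Replace $\mathbf B$ by $\mathbf{AR}-\tau^*\mathbf\Gamma=\bar{\mathbf A}\bar{\mathbf R}-\tau^*\mathbf\Gamma$, with $\mathbf R$ as in Algorithm 2. The matrix $\bar{\mathbf R}$ is used nowhere else, and $(\bar{\mathbf W},\tau^*,u)$ is independent of $(\bar{\mathbf A},\bar{\mathbf R})$. By Lemma 7, the probability of success changes by at most $\delta$.

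*Experiment 2.* Draw the $n$ training tags first. If one of them is $\tau^*$, stop, since success is already impossible. Otherwise, produce the samples as in step 4 of Algorithm 2. Conditionally on all matrices and tags, Lemma 12 applies to each sample. The probability of success changes by at most $n\eta$.

*Experiment 3.* The matrix $\bar{\mathbf W}$ now enters only through $\mathbf A$. Replace $\mathbf A$ by a uniform matrix. By Lemma 7, the probability of success changes by at most $\delta$.

Experiment 3 is Algorithm 2 on a uniform input. It succeeds with probability at least
$$\frac1{2n^5}-2\delta-n\eta\ \ge\ \frac1{2n^5}-\frac6{n^7}\ \ge\ \frac1{4n^5}.\qquad■$$

**Proof of Theorem 14** We first show that a weak learner for $\mathcal F_d$ with budget $n$ is a weak learner for $\mathcal C_d$ with budget $2n$, if it ignores the extra samples. Take a network $(\mathcal G,P)$ in $\mathcal C_d$. For a fixed DAG on binary variables, the tables that give an unfaithful distribution have Lebesgue measure zero (Meek, 1995). We can therefore change each entry by at most $1/(2dn^2)$ to obtain a strictly positive distribution $P'$ faithful to $\mathcal G$. The moral graph is unchanged, and coupling the two networks node by node gives $\mathrm{TV}(P,P')\le1/(2n^2)$.

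The laws of $n$ samples from $P$ and from $P'$ differ by at most $1/(2n)$. On samples from $P$, the learner thus returns with probability at least $1/(2n)$ a generator within $1-1/n$ of $P'$. That generator is within $1-1/(2n)$ of $P$.

It remains to treat a weak learner for $\mathcal C_d$ with polynomial budget. For $d=\lambda^{c_0}$, let $n$ be the least power of two that is at least $d$ and at least the budget. Then $n$ is polynomial in $\lambda$, so Theorem 13 applies for all large $\lambda$. The parameters $m+1$, $\beta=n^{12}$ and $q$ are polynomial in $\lambda$, and $q\ge\lambda\beta$. Theorem 6 gives the conclusion. ■

**Proof of Corollary 15** Suppose that such an algorithm exists. Given a network in $\mathcal F_d$ with distribution $P$, run it on $r=d^{\lceil1/\varepsilon\rceil}$ independent copies, which form a network in $\mathcal F_{rd}$. Let $\mathcal H_i$ be the subgraph that its output induces on copy $i$. Parents in other copies do not change any conditional distribution, so with probability at least $1/2$,
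$$\sum_{i=1}^r\mathrm{KL}(P\|P_{\mathcal H_i})\le(rd)^{1-\varepsilon}\le r.$$
In that case, a uniformly chosen $i$ has $\mathrm{KL}(P\|P_{\mathcal H_i})\le2$ with probability at least $1/2$.

The in-degree of $\mathcal H_i$ is $O(\log d)$. By Lemma 17, polynomially many fresh samples then give a network $Q$ with $\mathrm{KL}(P\|Q)\le3$, with probability at least $1/2$. The inequality $\mathrm{TV}\le1-\frac12\exp(-\mathrm{KL})$ (Tsybakov, 2009, Lemma 2.6) bounds its distance from $P$ away from one. Rounding the tables turns $Q$ into a generator. We have obtained a weak learner with polynomial budget, contrary to Theorem 14. ■

**Proof of Corollary 16** Put $a=\ln d$. Let $\varphi(t)$ be zero for $t\le a/4$, one for $t\ge3a/4$, and linear in between. Given a network in $\mathcal C_d$, replace each Boolean mechanism by $a$ times its multilinear extension, evaluated at $\varphi$ of each parent. Multiply the root bits by $a$, and add standard Gaussian noise $\epsilon_i$ at every node. The slope of $\varphi$ is at most $2/a$, so this defines a network in $\mathcal A_d$ with the same graph.

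Couple its sample $X$ with a binary sample $x$ through the root bits. If $|\epsilon_i|\le a/4$ for all $i$, induction along the graph gives $X=ax+\epsilon$, and thresholding $X$ at $a/2$ returns $x$. This condition fails with probability at most $2d\exp(-a^2/32)=d^{-\omega(1)}$.

Given a weak learner for $\mathcal A_d$ with polynomial budget $n$, feed it the vectors $ax+\epsilon$ and threshold the output of its generator. Gaussian variables can be simulated to the recorded precision with error $d^{-\omega(1)}$ in polynomial time. With probability at least $1/n-d^{-\omega(1)}$, the result is within $1-1/n+d^{-\omega(1)}$ of the binary distribution. This is a weak learner for $\mathcal C_d$ with polynomial budget, contrary to Theorem 14. ■

## References

P. Abbeel, D. Koller, and A. Y. Ng. Learning factor graphs in polynomial time and sample complexity. *Journal of Machine Learning Research*, 7:1743–1788, 2006.

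S. Agrawal, D. Boneh, and X. Boyen. Efficient lattice (H)IBE in the standard model. In *EUROCRYPT*, 2010.

M. Ajtai. Generating hard instances of lattice problems. In *STOC*, 1996.

A. Bhattacharyya, S. Gayen, E. Price, and N. V. Vinodchandran. Near-optimal learning of tree-structured distributions by Chow-Liu. In *STOC*, 2021.

A. Bhattacharyya, D. Choo, S. Gayen, and D. Myrisiotis. Learnability of parameter-bounded Bayes nets. In *AAAI*, 2025.

C. L. Canonne, I. Diakonikolas, D. M. Kane, and A. Stewart. Testing Bayesian networks. In *COLT*, 2017.

D. M. Chickering. Learning Bayesian networks is NP-complete. In *Learning from Data: Artificial Intelligence and Statistics V*. Springer, 1996.

D. M. Chickering, D. Heckerman, and C. Meek. Large-sample learning of Bayesian networks is NP-hard. *Journal of Machine Learning Research*, 5:1287–1330, 2004.

C. K. Chow and C. N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14:462–467, 1968.

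S. Dasgupta. The sample complexity of learning fixed-structure Bayesian networks. *Machine Learning*, 29:165–180, 1997.

S. Dasgupta. Learning polytrees. In *UAI*, 1999.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

C. Dwork, M. Naor, O. Reingold, G. N. Rothblum, and S. Vadhan. On the complexity of differentially private data release: Efficient algorithms and hardness results. In *STOC*, 2009.

M. Franquesa Monés, J. Zhang, and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

R. Ganian and V. Korchemna. The complexity of Bayesian network learning: Revisiting the superstructure. In *NeurIPS*, 2021.

C. Gentry, C. Peikert, and V. Vaikuntanathan. Trapdoors for hard lattices and new cryptographic constructions. In *STOC*, 2008.

J. Håstad, R. Impagliazzo, L. A. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 28:1364–1396, 1999.

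M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. E. Schapire, and L. Sellie. On the learnability of discrete distributions. In *STOC*, 1994.

A. Klivans and R. Meka. Learning graphical models using multiplicative weights. In *FOCS*, 2017.

Y. Li, K. Korb, and L. Allison. The complexity of morality: Checking Markov blanket consistency with DAGs via morality. arXiv:1903.01707, 2019.

V. Lyubashevsky. Fiat-Shamir with aborts: Applications to lattice and factoring-based signatures. In *ASIACRYPT*, 2009.

D. Margaritis and S. Thrun. Bayesian network induction via local neighborhoods. In *Advances in Neural Information Processing Systems 12*, 1999.

C. Meek. Strong completeness and faithfulness in Bayesian networks. In *UAI*, 1995.

D. Micciancio and C. Peikert. Trapdoors for lattices: Simpler, tighter, faster, smaller. In *EUROCRYPT*, 2012.

D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM Journal on Computing*, 37:267–302, 2007.

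E. Mokhtarian, S. Akbari, A. Ghassami, and N. Kiyavash. A recursive Markov boundary-based approach to causal structure learning. In *KDD Workshop on Causal Discovery*, 2021.

S. Ordyniak and S. Szeider. Parameterized complexity results for exact Bayesian network structure learning. *Journal of Artificial Intelligence Research*, 46:263–302, 2013.

J.-P. Pellet and A. Elisseeff. Using Markov blankets for causal structure learning. *Journal of Machine Learning Research*, 9:1295–1342, 2008.

J. M. Robins, R. Scheines, P. Spirtes, and L. Wasserman. Uniform consistency in causal inference. *Biometrika*, 90:491–515, 2003.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
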